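# A SHORT PROOF OF THE ZERO DUALITY GAP PROPERTY FOR OPTIMAL CONTROL OF QUASI-HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the zero duality gap theorem of Long and Zeng. It concerns the control of a quasi-hemivariational inequality with a bounded monotone operator, bounded Mosco-continuous constraints and a coercive cost. The proof consists of one passage to a weak limit and Minty's lemma. It uses no existence theorem, no pseudomonotonicity and no perturbation function. We correct two slips in the original formulation and state a semicontinuity condition that the original proof uses tacitly. An example shows that the corrected theorem is false without this condition.

2010 *Mathematics Subject Classification:* 47J20; 49J20; 49N15

*Keywords:* quasi-hemivariational inequality, nonlinear Lagrangian, optimal control, zero duality gap

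## 1. Introduction

A nonlinear Lagrangian turns a constrained problem into a family of penalized ones, and the zero duality gap property says that the penalized values recover the optimal value. Rubinov, Huang and Yang [9] characterized this property by lower semicontinuity of a perturbation function. It was established for the control of variational inequalities by Zhou, Yang and Teo [12], of mixed quasi-variational inequalities by Wang et al. [10], and of quasi-hemivariational inequalities by Long and Zeng [6, Theorem 3]. Augmented Lagrangians for the control of mixed quasi-equilibrium problems were later treated in [2].

The proof in [6] has four stages. The state inequality is solved by a KKM argument. An optimal pair is obtained by pseudomonotonicity. That limit argument is repeated to show that the perturbation function is lower semicontinuous. Finally, the criterion of [9] is applied.

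Our purpose is to replace these four stages by one. We take almost minimizers of the Lagrangian as the multiplier tends to infinity. A single inequality shows that a weak cluster point solves the Minty form of the state inequality, and its cost is at most the dual value. Since this argument produces its own feasible point, the state inequality need not be solved beforehand.

The ingredients are classical, and the simplification lies in how few of them are needed. Taking limits of penalized minimizers is the usual convergence argument for penalty methods; see [11] for nonlinear Lagrangians and [12] for control problems. The use of monotonicity is due to Minty [7] and, for moving convex sets, to Mosco [8].

The formulation in [6] needs three amendments.

1. The gap function is printed with the wrong sign (Remark 1).
2. The conditions on the function $P$ defining the Lagrangian contradict each other, so the printed theorem is vacuous. We use weaker, consistent conditions (Remark 2).
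3. The proof in [6] passes to the limit in both arguments of a bifunction $f$ at once, although only separate semicontinuity is assumed. We list a weak form of this step as hypothesis $(C_4)$. It cannot be omitted (Example 1). It follows from the hypotheses of [6] if the weak upper semicontinuity of $f(\cdot,v)$, assumed there for admissible $v$, holds for all $v$ (Corollary 1).

Section 2 sets up the problem. Section 3 contains Minty's lemma and an existence theorem, which serves only to show that the optimal value is finite. The main result, Theorem 3, is proved in Section 4. Section 5 gives special cases and the example.

## 2. Preliminaries

Let $X,V,E$ be real reflexive Banach spaces, and let $\langle\cdot,\cdot\rangle$ be the pairing of $X^*$ with $X$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Upper and lower semicontinuity (u.s.c., l.s.c.) are meant sequentially. A function with values in $\overline{\mathbb R}=[-\infty,+\infty]$ is convex if its epigraph is convex. A mapping, single-valued or not, is *bounded* if it takes bounded sets to bounded sets.

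**Definition 1** ([8]). Sets $K_n\subset X$ *Mosco-converge* to $K_0\subset X$ if

- $(M_1)$ $u_n\in K_n$ and $u_n\rightharpoonup u$ imply $u\in K_0$;
- $(M_2)$ for each $v\in K_0$ there are $v_n\in K_n$ with $v_n\to v$.

**Lemma 1** (Fan [5]). *Let $C$ be a nonempty subset of a Hausdorff topological vector space, and let $G(v)$, $v\in C$, be compact subsets of that space. If $\operatorname{co}\{v_1,\dots,v_k\}\subset\bigcup_iG(v_i)$ for all $v_1,\dots,v_k\in C$, then $\bigcap_{v\in C}G(v)\ne\varnothing$.*

For a locally Lipschitz function $J:E\to\mathbb R$, Clarke's directional derivative is
$$J^\circ(x;e)=\limsup_{x'\to x,\ t\downarrow0}\frac{J(x'+te)-J(x')}{t}.$$

**Proposition 1** ([3, Proposition 2.1.1]). *The function $J^\circ(x;e)$ is finite, sublinear in $e$, and u.s.c. in $(x,e)$.*

We now describe the control problem. Let $U\subset V$ be nonempty, closed and convex, let $K:U\to2^X$, and put
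$$K(U)=\bigcup_{w\in U}K(w),\qquad \Gamma=\{(w,u):w\in U,\ u\in K(w)\}.$$
The other data are $A:K(U)\to X^*$, $B:U\to X^*$, $f:X\times X\to\overline{\mathbb R}$, $\gamma:X\to E$, a locally Lipschitz function $J:E\to\mathbb R$, and a cost $\mathcal J:\Gamma\to\mathbb R$. Write
$$\psi(u,v)=f(u,v)+J^\circ(\gamma u;\gamma v-\gamma u),\qquad h_w(u,v)=\langle Au+Bw,v-u\rangle+\psi(u,v).$$
The solution set of the quasi-hemivariational inequality is
$$S(w)=\{u\in K(w):h_w(u,v)\ge0\ \text{ for all }v\in K(w)\}.$$
The optimal value of the control problem, denoted by $\beta(0)$ in [6], is
$$\beta=\inf\{\mathcal J(w,u):w\in U,\ u\in S(w)\}.\tag{2.1}$$
On $\Gamma$ we use the gap function of Auslender [1],
$$g_w(u)=\sup_{v\in K(w)}\big(-h_w(u,v)\big).\tag{2.2}$$
We always assume $f(u,u)=0$ on $K(U)$. Hence $g_w(u)\in[0,+\infty]$, and $g_w(u)=0$ exactly when $u\in S(w)$.

*Remark 1.* Formula (2.3) of [6] has $h_w$ in place of $-h_w$. The next sentence there identifies the zeros of $g_w$ with $S(w)$, and this requires the sign in (2.2). For example, if $K(w)=[0,1]$ and $h_w(u,v)=v-u$, then $S(w)=\{0\}$, while the printed function is $1-u$.

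**Definition 2.** Let $I\subset\mathbb R$ contain the values of $\mathcal J$, and let $P:I\times[0,\infty)\to\mathbb R$. With the conventions $P(y,+\infty)=+\infty$ and $0\cdot(+\infty)=0$, the *nonlinear Lagrangian* and its *dual function* are
$$L_P(w,u,d)=P\big(\mathcal J(w,u),\,d\,g_w(u)\big),\qquad F_P(d)=\inf_{(w,u)\in\Gamma}L_P(w,u,d),\qquad d\ge0.$$
The *zero duality gap property* is the equality $\beta=\sup_{d\ge0}F_P(d)$.

Our only assumption on $P$ is the following.

$(H_P)$: $P(y,0)=y\le P(y,z)$ for all $y\in I$ and $z\ge 0$. Moreover, $P(y,z)\to+\infty$ as $z\to+\infty$, uniformly for $y$ in bounded subsets of $I$.

*Remark 2.* Assumption 1 of [6] requires $P(y,0)=y$ and, for some $a>0$, $P(y,z)\ge\max\{y,az\}$ on $\mathbb R\times[0,\infty)$. These conditions conflict at $(-1,0)$. The conflict disappears if the inequality is imposed only for $z>0$, or if the cost is nonnegative and $I=[0,\infty)$. Hypothesis $(H_P)$ covers both repairs, as well as the classical penalty $y+az$. The monotonicity of $P$ in $y$, also assumed in [6], is not needed.

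## 3. Existence of solutions

The following hypotheses are in force for the rest of the paper.

- $(H_K)$: Each $K(w)$ is closed and convex and contains $0$.
- $(H_A)$: $A$ is monotone, that is, $\langle Au-Av,u-v\rangle\ge0$ for $u,v\in K(U)$. It is also hemicontinuous, that is, weakly continuous on line segments in $K(U)$.
- $(H_f)$: For all $u,v\in K(U)$, we have $f(u,u)=0$, $f(u,\cdot)$ is convex, and $f(\cdot,v)$ is weakly u.s.c.
- $(H_J)$: $J$ is locally Lipschitz.
- $(H_\gamma)$: $\gamma$ is linear and compact.

All of them are assumed in [6]. We do not need the further assumption made there that $f$ is antisymmetric on $K(U)$.

For $u\in K(U)$, the functions $\psi(u,\cdot)$ and $h_w(u,\cdot)$ are convex and vanish at $u$. Since $\gamma$ is compact, Proposition 1 gives
$$\limsup_{n\to\infty} J^\circ(\gamma u_n;\gamma v_n-\gamma u_n)\le J^\circ(\gamma u;\gamma v-\gamma u)\quad\text{if }u_n\rightharpoonup u,\ v_n\to v.\tag{3.1}$$
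The Minty form of $h_w$ is
$$m_w(u,v)=\langle Av+Bw,v-u\rangle+\psi(u,v),\qquad u,v\in K(w).$$
By monotonicity, $h_w\le m_w$.

**Lemma 2** (Minty's lemma). *Let $C\subset K(w)$ be convex and let $u\in C$. If $m_w(u,\cdot)\ge0$ on $C$, then $h_w(u,\cdot)\ge0$ on $C$.*

*Proof.* For $v\in C$ and $0<t<1$, put $z_t=u+t(v-u)\in C$. Convexity gives $\psi(u,z_t)\le t\psi(u,v)$, so
$$0\le t^{-1}m_w(u,z_t)\le\langle Az_t+Bw,v-u\rangle+\psi(u,v).$$
Let $t\downarrow0$ and use hemicontinuity. □

The next result is [6, Theorem 1]. Its proof follows the KKM and truncation argument of Costea and Lupu [4].

**Theorem 1.** *Let $w\in U$. Suppose that $K(w)$ is bounded, or that*
$$\frac{\langle Au,u\rangle-\psi(u,0)}{\|u\|}\to+\infty\quad\text{as }\|u\|\to\infty,\ u\in K(w).\tag{3.2}$$
*Then $S(w)\ne\varnothing$.*

For antisymmetric $f$, the quotient in (3.2) is the one in hypothesis $(H_0)$ of [6]. Indeed, $-J^\circ(x;-x)$ is the minimum of $\eta(x)$ over all $\eta$ in Clarke's gradient $\partial J(x)$ [3, Proposition 2.1.2].

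*Proof.* In both cases there is $r>0$ such that every $u\in K(w)$ with $h_w(u,0)\ge0$ has $\|u\|<r$. Put
$$C=\{u\in K(w):\|u\|\le r\},\qquad G(v)=\{u\in C:m_w(u,v)\ge0\}\quad(v\in C).$$
By $(H_f)$ and (3.1), the bounded set $G(v)$ is weakly sequentially closed. It is therefore weakly compact, by reflexivity and the Eberlein–Šmulian theorem. If some $u\in\operatorname{co}\{v_1,\dots,v_k\}$ belonged to no $G(v_i)$, we would have $h_w(u,v_i)\le m_w(u,v_i)<0$ for all $i$. Convexity would then give $h_w(u,u)<0$, which is false.

Lemmas 1 and 2 now yield $u\in C$ with $h_w(u,\cdot)\ge0$ on $C$. Since $0\in C$, we have $\|u\|<r$. For $v\in K(w)$ and small $t>0$, the point $u+t(v-u)$ thus lies in $C$, and
$$0\le h_w(u,u+t(v-u))\le t\,h_w(u,v).$$
Hence $u\in S(w)$. □

## 4. Optimal control

Consider the following conditions.

- $(C_1)$: $K$ and $A$ are bounded, and $w_n\rightharpoonup w$ in $U$ implies $Bw_n\to Bw$.
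- $(C_2)$: $\mathcal J$ is weakly l.s.c. on $\Gamma$, and $\mathcal J(w,u)\to+\infty$ as $\|w\|\to\infty$ with $(w,u)\in\Gamma$.
- $(C_3)$: $K(w_n)$ Mosco-converges to $K(w)$ whenever $w_n\rightharpoonup w$ in $U$.
- $(C_4)$: If $(w_n,u_n)\rightharpoonup(w,u)$ in $\Gamma$ and $v\in K(w)$, then the points $v_n\in K(w_n)$ in $(M_2)$ can be chosen so that $\limsup_n f(u_n,v_n)\le f(u,v)$.

Conditions $(C_1)$–$(C_3)$ are hypotheses of [6, Theorems 2 and 3], with coercivity written in the form in which it is used there. The inequality in $(C_4)$ is used in the proof of [6, Theorem 2], where it appears as $f(v',u_0)\le\liminf_n f(v_n,u_n)$.

**Lemma 3.** *Assume $(C_1)$–$(C_3)$. Every sequence in $\Gamma$ on which $\mathcal J$ is bounded above has a subsequence converging weakly to a point of $\Gamma$. Moreover, $\inf_\Gamma\mathcal J>-\infty$.*

*Proof.* Let $(w_n,u_n)$ be such a sequence. By $(C_2)$, $\{w_n\}$ is bounded, and by $(C_1)$ so is $\{u_n\}$. A subsequence therefore converges weakly to some $(w,u)$. Here $w\in U$ because $U$ is closed and convex, and $u\in K(w)$ by $(M_1)$. If $\mathcal J(w_n,u_n)\to-\infty$, lower semicontinuity would give $\mathcal J(w,u)=-\infty$, which is impossible. □

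**Theorem 2.** *If $(C_1)$–$(C_3)$ hold, then $-\infty<\beta<+\infty$.*

*Proof.* The lower bound follows from Lemma 3. Each $K(w)$ is bounded, so the upper bound follows from Theorem 1. □

We come to the main result. Its proof does not use Lemma 1 or Theorems 1 and 2.

**Theorem 3.** *Assume $(H_K)$, $(H_A)$, $(H_f)$, $(H_J)$, $(H_\gamma)$, $(C_1)$–$(C_4)$ and $(H_P)$. Then*
$$\beta=\sup_{d\ge0}F_P(d).$$

*Proof.* Let $\delta$ denote the supremum. If $u\in S(w)$, then $L_P(w,u,d)=\mathcal J(w,u)$ for every $d$, so $\delta\le\beta$. For the reverse inequality we may assume $\delta<+\infty$. Then $\delta$ is real, since $\delta\ge\inf_\Gamma\mathcal J>-\infty$.

Choose $(w_n,u_n)\in\Gamma$ with $L_P(w_n,u_n,n)\le\delta+1/n$, and put $\varepsilon_n=g_{w_n}(u_n)$. Then
$$\inf_\Gamma\mathcal J\le\mathcal J(w_n,u_n)\le P\big(\mathcal J(w_n,u_n),n\varepsilon_n\big)\le\delta+\frac1n .$$
By $(H_P)$, the sequence $\{n\varepsilon_n\}$ is bounded, so $\varepsilon_n\to0$. By Lemma 3, along a subsequence $(w_n,u_n)\rightharpoonup(w,u)\in\Gamma$, and $\mathcal J(w,u)\le\delta$ by $(C_2)$.

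Fix $v\in K(w)$ and take $v_n\to v$ as in $(C_4)$. The definition of $\varepsilon_n$ and the monotonicity of $A$, applied to $u_n$ and $v$, give
$$-\varepsilon_n\le h_{w_n}(u_n,v_n)\le\langle Av,v-u_n\rangle+\langle Au_n,v_n-v\rangle+\langle Bw_n,v_n-u_n\rangle+\psi(u_n,v_n).$$
Since $\{Au_n\}$ is bounded and $Bw_n\to Bw$, the three pairings tend to $\langle Av,v-u\rangle$, $0$ and $\langle Bw,v-u\rangle$, respectively. By $(C_4)$ and (3.1), $\limsup_n\psi(u_n,v_n)\le\psi(u,v)$. Hence $m_w(u,v)\ge0$.

As $v\in K(w)$ was arbitrary, Lemma 2 shows that $u\in S(w)$. Therefore $\beta\le\mathcal J(w,u)\le\delta$. □

*Remark 3.* By Theorem 2, the case $\delta=+\infty$ does not occur. The pair $(w,u)$ constructed above therefore attains the infimum in (2.1).

## 5. Corollaries

We first record cases in which $(C_4)$ holds automatically. The upper semicontinuity of $f(u,\cdot)$ in (b) below is already a hypothesis of [6, Theorems 2 and 3].

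**Corollary 1.** *Assume $(C_1)$–$(C_3)$, $(H_P)$ and one of the following:*

(a) *$K(w)$ does not depend on $w$;*

(b) *$f(u,\cdot)$ is u.s.c. on $X$ for every $u\in K(U)$, and $f(\cdot,v)$ is weakly u.s.c. for every $v\in X$.*

*Then $\beta$ is finite and attained, and the zero duality gap property holds.*

*Proof.* It suffices to check $(C_4)$. In case (a), take $v_n=v$.

In case (b), we use the usual Baire category argument for uniform boundedness. Let $u_n\rightharpoonup u$ in $K(U)$ and $v_n\to v$. We may assume $f(u,v)<+\infty$. Fix a real $c>f(u,v)$. The sets
$$O_n=\{x\in X:f(u_n,v+x)<c\},\qquad O=\{x\in X:f(u,v+x)<c\}$$
are open and convex, $0\in O$, and each point of $O$ lies in $O_n$ for all large $n$. Thus the closed, convex, symmetric sets
$$D_k=\bigcap_{n\ge k}\big(\overline{O_n}\cap(-\overline{O_n})\big)$$
cover the nonempty open set $O\cap(-O)$. By Baire's theorem some $D_k$ has an interior point, and so it contains an open ball centered at $0$. An open convex set is the interior of its closure, so this ball lies in $O_n$ for all $n\ge k$. Hence $f(u_n,v_n)<c$ for large $n$, which proves $(C_4)$. □

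**Corollary 2.** *Let $f(u,v)=\varphi(v)-\varphi(u)$, where $\varphi:X\to\mathbb R$ is convex and continuous. If $(C_1)$–$(C_3)$ and $(H_P)$ hold, then $\beta$ is finite and attained, and the zero duality gap property holds.*

*Proof.* The function $\varphi$ is continuous and weakly l.s.c., which gives $(H_f)$ and $(C_4)$ directly. □

Finally, we show that the separate semicontinuity assumed in [6] cannot replace $(C_4)$.

**Example 1.** Let $H=L^2(0,\infty)$, $X=\mathbb R\times H\times H$, $V=E=\mathbb R$ and $U=[0,1]$. Define
$$\chi_w=\sqrt{1-w}\;\mathbf 1_{(w,\mathrm ew)},\qquad p_w=(0,\chi_w,0),\qquad q_w=(1,0,\chi_w),\qquad K(w)=\operatorname{co}\{0,p_w,q_w\},$$
where $\mathrm e=\exp(1)$ and $\chi_0=0$. The vertices are norm-continuous in $w$, so $K$ is bounded and $(C_3)$ holds. Take $A=0$, $J=0$, $\gamma=0$, $Bw=(-1,0,0)$ and $\mathcal J(w,(s,x,y))=1+|s|$. Put
$$f\big((s,x,y),(s',x',y')\big)=\int_0^\infty\frac{x(\xi)y'(\xi)-y(\xi)x'(\xi)}{\xi}\,d\xi$$
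when the integral converges absolutely, and $f=0$ otherwise.

The function $f$ is real-valued and antisymmetric. If one argument lies in $K(U)$, its $H$-components vanish near $\xi=0$, so $f$ is a bounded linear functional of the other argument. Thus the standing hypotheses, $(C_1)$–$(C_3)$, and all conditions imposed on $f$ in [6, Theorems 2 and 3] are satisfied.

Let $c_w=f(p_w,q_w)$. Then $c_0=0$ and $c_w=1-w$ for $w>0$, so always $c_w<1$. Write points of $K(w)$ as $u=ap_w+bq_w$ and $v=a'p_w+b'q_w$, where each pair of coefficients is nonnegative with sum at most $1$. Then
$$h_w(u,v)=b-b'+c_w(ab'-ba').$$
If $u\in S(w)$, the choice $v=q_w$ gives $b+c_wa\ge1$, which forces $a=0$ and $b=1$. By Theorem 1, $S(w)=\{q_w\}$ for every $w$, and hence $\beta=2$.

On the other hand, for $w>0$ we have $h_w(p_w,v)=-wb'$, so $g_w(p_w)=w$. Take $P(y,z)=\max\{y,z\}$ with $I=[0,\infty)$. Then $L_P\ge1$ everywhere, and $L_P(w,p_w,d)=\max\{1,dw\}$ for $w>0$. Letting $w\downarrow0$ gives $F_P(d)=1$ for every $d$. Therefore
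$$\sup_{d\ge0}F_P(d)=1<2=\beta .$$

*Remark 4.* The same $h_w$ arises if we put $Au=f(u,\cdot)$ for $u\in K(U)$ and then replace $f$ by $0$. This operator is skew and affine on segments, so it satisfies $(H_A)$. Hence the boundedness of $A$, which is listed in [6, Theorem 2] but not in [6, Theorems 5 and 6], cannot be dropped from Corollary 2.

## References

[1] A. Auslender, *Optimisation: Méthodes Numériques*. Paris: Masson, 1976.

[2] O. Chadli, Q. H. Ansari, and S. Al-Homidan, "Augmented Lagrangian methods for optimal control problems governed by mixed quasi-equilibrium problems with applications," *Optimal Control Appl. Methods*, vol. 42, pp. 1178–1205, 2021.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*. New York: Wiley, 1983.

[4] N. Costea and C. Lupu, "On a class of variational-hemivariational inequalities involving set valued mappings," arXiv:0904.4001, 2009.

[5] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Math. Ann.*, vol. 142, pp. 305–310, 1961.

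[6] F. Long and B. Zeng, "Lagrangian methods for optimal control problems governed by quasi-hemivariational inequalities," *Miskolc Math. Notes*, vol. 21, pp. 969–982, 2020, doi: 10.18514/MMN.2020.3127.

[7] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[8] U. Mosco, "Convergence of convex sets and of solutions of variational inequalities," *Adv. Math.*, vol. 3, pp. 510–585, 1969.

[9] A. M. Rubinov, X. X. Huang, and X. Q. Yang, "The zero duality gap property and lower semicontinuity of the perturbation function," *Math. Oper. Res.*, vol. 27, pp. 775–791, 2002.

[10] Z. Wang, Z. Chen, Z. Chen, and S. Yao, "Lagrangian methods for optimal control problems governed by a mixed quasi-variational inequality," *Optim. Lett.*, vol. 12, pp. 1357–1371, 2018.

[11] X. Q. Yang and X. X. Huang, "A nonlinear Lagrangian approach to constrained optimization problems," *SIAM J. Optim.*, vol. 11, pp. 1119–1144, 2001.

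[12] Y. Y. Zhou, X. Q. Yang, and K. L. Teo, "Optimal control problems governed by a variational inequality via nonlinear Lagrangian methods," *Optimization*, vol. 55, pp. 187–203, 2006.
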